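# How Many Passes Does Coordinated Neighborhood Sampling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinated neighborhood sampler assigns to every graph node a random node within $k$ hops, so that nodes with similar neighborhoods tend to receive the same sample. Existing algorithms read the edge list $k$ times and use memory nearly linear in the number $n$ of nodes. We determine the price of reading it only $q<k$ times.

For $L_p$ sampling with $1\le p\le 2$, the optimal memory is $\tilde\Theta(n^{1+1/(q+1)})$ on regular undirected graphs. The upper bound does not grow with $k$, and the lower bound holds for every fixed $k>q$. For random-walk neighborhoods in directed graphs, the optimal memory is $n^{1+1/q}$ up to factors polynomial in $k\log n$. With nearly linear memory, $O(\log n/\log\log n)$ passes suffice for random-walk neighborhoods in every undirected graph, and this is optimal for $L_1$ sampling. The lower bounds assume nothing about how the samples are coordinated.

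## 1 Introduction

Discrete node embeddings describe a node by a short list of other nodes. In Kutzkov's COLOGNE framework [1, 2], each coordinate of the embedding of $u$ is sampled from the $k$-hop neighborhood of $u$, with a probability that depends on the number of walks leading to it. The samples are coordinated, so the number of coordinates on which two embeddings agree measures the similarity of the two neighborhoods. The method also suits graphs that do not fit in memory. It keeps a small sketch at each node and advances all sketches by one hop per pass over the edges.

Without coordination, one pass is enough to sample the endpoints of random walks. We store $k$ random neighbors of each node and simulate the walks afterwards. To see what this misses, consider two readers who follow different sets of news aggregators, which in turn link to the same articles. Their two-hop distributions are identical. However, their simulated walks visit different aggregators and rarely end at the same article. The aggregator to visit depends on the article on which the readers should agree, and we may learn this only after the relevant edges have gone by.

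We ask whether this obstacle really costs one pass per hop. The answer is yes for small $k$ and no for large $k$. Our contributions are as follows.

- **Tight trade-offs between passes and memory.** Giving up even one of the $k$ passes raises the memory by a polynomial factor when $k$ is constant. The exponent depends only on the number $q$ of passes. It is $1+1/(q+1)$ on regular undirected graphs and $1+1/q$ on directed graphs.

- **Few passes for deep neighborhoods.** On undirected graphs, $n\,\mathrm{polylog}\,n$ memory and $O(\min\{k,\log n/\log\log n\})$ passes suffice.

- **Lower bounds for arbitrary coordination.** The sampler may choose its hash functions, or the nodes on which it creates agreement, after looking at the graph. We require only approximately correct marginals and a constant fraction of the best possible collision probability.

On regular graphs the results concern exactly the walk counts of [1]. On other graphs we weight each walk by its random-walk probability.

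## 2 Organization of the paper

Section 3 defines the problem and sketches the methods. Section 4 gives the common structure of the algorithms, then the lower bounds, and then the algorithms for directed and undirected graphs. Extensions follow in Section 5, earlier work in Section 6, and open questions in Section 7.

## 3 Notation and overview of techniques

The graph has $n$ nodes, no parallel edges, and at least one edge leaving each node. Its adjacency matrix is $A$, and $P$ is the transition matrix of its random walk. Throughout, $2\le k\le n^{O(1)}$, $1\le q\le\log n$ and $p\in[1,2]$. The error $\varepsilon>0$ is a constant, $n$ is sufficiently large, and $\tilde O$ hides powers of $\log n$.

**Neighborhood distributions.** Fix $\phi(x)=\sum_{i=0}^k c_ix^i$ with $c_i\ge0$ and $\sum_i c_i=1$. Let $F=\phi(P)$, and let $f_u$ be row $u$ of $F$. On a $\Delta$-regular graph, the matrix $M_k=\sum_{i\le k}A^i$ of [1] is a multiple of $F$ for $c_i\propto\Delta^i$. Define
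$$\pi_u(x)=\frac{f_u[x]^p}{\|f_u\|_p^p},\qquad \mathrm{sim}(u,v)=\sum_x\min\{\pi_u(x),\pi_v(x)\}.$$

**Coordinated samplers.** An algorithm reads the edges $q$ times, in arbitrary order, and then outputs a node $s_u$ for every $u$. It is an *$\varepsilon$-sampler* if, for all $u$ and $v$,

1. the law of $s_u$ is within total variation distance $\varepsilon$ of $\pi_u$;
2. $\Pr[s_u=s_v]\ge\frac12\mathrm{sim}(u,v)-2\varepsilon$.

Our algorithms imitate the exponential race. Draw independent standard exponential variables $\xi_x$ and put $s_u^*=\arg\min_x\xi_x/f_u[x]^p$. Then $s_u^*$ has law $\pi_u$. For $x$ in both supports we have [3]
$$\Pr[s_u^*=s_v^*=x]=\Big(\sum_y\max\Big\{\frac{\pi_u(y)}{\pi_u(x)},\frac{\pi_v(y)}{\pi_v(x)}\Big\}\Big)^{-1}\ge\tfrac12\min\{\pi_u(x),\pi_v(x)\}.$$
It therefore suffices to achieve $\Pr[s_u=s_u^*]\ge1-\varepsilon$ for each $u$.

**Reducing the error in each pass.** For a random matrix $Z$ with rows $Z_u$, let
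$$\|Z\|_{\rm row}=\max_u\big(\mathbb E\|Z_u\|_2^2\big)^{1/2}.$$
Jensen's inequality gives $\|PZ\|_{\rm row}\le\|Z\|_{\rm row}$. A *$b$-sample* $\hat P$ is a matrix whose row $u$ is the empirical distribution of $b$ independent random out-neighbors of $u$. Reservoir sampling builds it in one pass. If $\hat P$ is independent of $Z$, the formula for the variance of a mean gives
$$\|(\hat P-P)Z\|_{\rm row}\le b^{-1/2}\|Z\|_{\rm row}.\tag{1}$$
Our algorithms approximate all $k$ hops from the first pass on. Later passes correct the approximation, using sampled edges only to propagate the correction.

**Tracking known edges.** In the lower bounds we extract from an algorithm a growing set of edges that it knows. We show that along almost every walk the edges become known in order. Coordination forces the algorithm to know many walks from one node, and an unfavorable stream order then forces many passes.

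## 4 Coordinated sampling in few passes

All our algorithms follow Figure 1.

> 1. Draw a random matrix $\Sigma$ with $n$ rows and $\mathrm{polylog}\,n$ columns.
> 2. In $q$ passes compute $Y\Sigma$, where $Y$ is an implicit approximation of $F$.
> 3. For each node $u$, decode $s_u$ from row $u$ of $Y\Sigma$.
>
> **Figure 1.** The common structure of the algorithms.

We describe the computations in exact arithmetic. They are linear in $\Sigma$ and amplify errors by at most $n^{O(q)}$, so numbers with $\mathrm{polylog}\,n$ bits suffice. The next lemma is a robust form of the usual $L_p$ sampling sketch [5, 6].

**Lemma 1.** *There are a constant $\alpha=\alpha(\varepsilon)\in(0,1)$ and a choice of $\Sigma$ with the following property. Suppose $Y$ is independent of $(\Sigma,\xi)$ and $\|Y-F\|_{\rm row}\le\alpha/\sqrt n$. Then each $s_u^*$ can be decoded from row $u$ of $Y\Sigma$ with probability at least $1-\varepsilon/2$.*

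**Proof.** Let $\eta=\varepsilon/14$, $\delta=\eta^4/40$ and $\alpha=\delta\sqrt\eta$. Write $f=f_u$ and $y=Y_u$. With probability at least $1-\eta$ we have $\|y-f\|_2\le\delta/\sqrt n$. Since $f$ is a probability vector, this gives
$$\|y-f\|_p\le\delta n^{1/p-1}\le\delta\|f\|_p.$$
Fix such a $y$, and rescale both vectors so that $\|f\|_p=1$. Put $z_x=f[x]/\xi_x^{1/p}$ and $z'_x=y[x]/\xi_x^{1/p}$.

The smallest of the numbers $\xi_x/f[x]^p$ is exponential with rate 1. Given the winner, the gap to the next one is exponential with rate at most 1. With probability at least $1-2\eta$, the smallest is at most $1/\eta$ and the gap is at least $\eta$. The largest entry of $z$ then exceeds all others by at least $\eta^3/8$.

Similarly, $\min_x\xi_x/|y[x]-f[x]|^p$ is exponential with rate at most $\delta^p$. Hence $\|z-z'\|_\infty\le\delta/\eta=\eta^3/40$ with probability at least $1-\eta$.

All $\xi_x$ exceed $\eta/n$ with probability at least $1-\eta$, and $\mathbb E[\xi_x^{-1};\xi_x>\eta/n]=O(\log n)$. By Markov's inequality, $\|z'\|_2\le\|z'\|_p=O(\log n)$ with probability at least $1-2\eta$.

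CountSketch [4] is a linear map to $O(\beta^{-2}\log n)$ counters that estimates all coordinates of $z'$ within $\beta\|z'\|_2$, with probability at least $1-\eta$. Let $\Sigma$ scale by $\xi^{-1/p}$ and then apply CountSketch, with $\beta=\Theta(1/\log n)$ small enough to make this error at most $\eta^3/40$. The largest estimate is then at $s_u^*$. The failure probabilities sum to $7\eta$. $\square$

With $k$ passes we can take $Y=F$ and use $\tilde O(n)$ memory. From now on $q<k$.

### 4.1 Lower bound

**Theorem 1.** *Let $F=P^k$. There are absolute constants $\varepsilon_0,k_0>0$ such that a $q$-pass $\varepsilon$-sampler for graphs with at most $n$ nodes needs the following memory.*

*(a) On regular undirected graphs, $\Omega(n^{1+1/(q+1)})$ bits, if $q<k$ are fixed and $\varepsilon$ is small enough in terms of $k$.*

*(b) On directed graphs, $\Omega\big(n^{1+1/q}/(k^{10}\log n)\big)$ bits, if $q<k$, $n^{1/q}\ge(k\log n)^{10}$ and $\varepsilon\le\varepsilon_0$.*

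*(c) On regular undirected graphs with $p=1$, $\Omega(n^{1+1/k}/k^5)$ bits, if $k\ge k_0$, $q\le k/10$, $n^{1/k}\ge\log^{10}n$ and $\varepsilon\le\varepsilon_0$.*

*Parts (a) and (c) also hold for $M_k$.*

The hard graphs are built from *random $d$-layers*. Take two sets of $N$ nodes and split each into $d$ equal blocks. Join every pair of opposite blocks by an independent uniform perfect matching. The resulting edge set $E$ is a simple $d$-regular bipartite graph. Since $(m-t)!/m!\le(e/m)^t$, every set $J$ of pairs satisfies
$$\Pr[J\subseteq E]\le\lambda^{|J|},\qquad\lambda=ed/N.\tag{2}$$

Consider a game in which at most $4k$ players hold one independent random layer each, on node sets of size $N\le n$. They speak in a fixed order for $q$ rounds, each time writing $S\ge1$ bits on a common board. The final transcript determines at most $n$ *output sets* of nodes. Once its random bits are fixed, a streaming algorithm with memory $S$ gives such a protocol.

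A *route* $\rho$ is a sequence of at most $k$ layers, each traversed in a specified direction and starting on the node set where the previous one ends. Let $Q_\rho(x,C)$ be the probability that a random walk from $x$ along $\rho$ ends in $C$.

Two consecutive layers of a route form a *descent* if the owner of the second speaks strictly earlier in each round than the owner of the first. Fix a degree $D$. A route is *slow* if it has at least $q$ descents and all its layers after the first have degree $D$.

**Lemma 2.** *For every $\gamma>0$ there is $c>0$ with the following property. Suppose all degrees are at least $c^{-1}k^3\log n$ and $S\le cND/k^5$. Then, with probability at least $1-\gamma$,*
$$Q_\rho(x,C)\le10|C|/N+\gamma$$
*holds simultaneously for all slow routes $\rho$, all starting nodes $x$ and all output sets $C$.*

**Proof.** There are $M\le4k^2$ messages. We first refine the protocol using the partitioning idea of [7, 8].

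Fix a player, whose input has law $\mu$. We maintain the family $\mathcal F$ of inputs consistent with the refined transcript, and a set $K$ of *known* edges contained in every member of $\mathcal F$. The invariant is
$$\Pr[J\subseteq E\mid E\in\mathcal F]\le(2\lambda)^{|J|}\quad\text{whenever }J\cap K=\emptyset.\tag{3}$$
It holds initially with $K=\emptyset$.

A message of this player shrinks $\mathcal F$ to a family $\mathcal F'$, which we partition greedily. Let $\mathcal R$ be the part of $\mathcal F'$ not yet assigned. Choose an inclusion-maximal set $J$, disjoint from $K$, such that
$$\mu\{E\in\mathcal R:J\subseteq E\}\ge(2\lambda)^{|J|}\mu(\mathcal R).$$
The empty set satisfies this inequality, so $J$ exists. The family on the left is the next piece. The player announces the piece containing the input, and its set $J$ is added to $K$. Maximality restores (3). The inputs stay independent given the refined transcript, so (3) is preserved for the other players too.

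By (2), the potential $\log_2(\lambda^{|K|}/\mu(\mathcal F))$ is nonnegative. It starts at zero, and a message increases it by at most $S$ in expectation. Announcing the piece changes it by at most
$$-|J|+\log_2\big(\mu(\mathcal F')/\mu(\mathcal R)\big).$$
The expectation of the last term is at most $\int_0^1\log_2(1/t)\,dt<2$. Thus the final number $\kappa$ of known edges, over all players, has expectation at most $M(S+2)$. With probability at least $1-\gamma/2$,
$$\kappa\le6MS/\gamma.\tag{4}$$

Next fix a time, a refined transcript, a $d$-layer $E$ and a node $v$. Let $z(w)\in[0,1]$ be weights on the opposite side, determined by the transcript and having mean $\bar z$. Let $Z$ be the sum of $z(w)$ over the unknown edges $vw\in E$. Expanding the product and applying (3) gives
$$\mathbb E e^Z\le\mathbb E\prod_{w:\,vw\notin K}\big(1+(e-1)z(w)\mathbf 1_{vw\in E}\big)\le e^{2(e-1)\lambda N\bar z}\le e^{10d\bar z}.$$
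So, except with probability $n^{-10}$,
$$Z/d\le10\bar z+10(\log n)/d.\tag{5}$$

We apply (5) to two kinds of weights.

- At every time, $z(w)$ is the fraction of the edges of $w$ in a given $D$-layer that are known. Here $\bar z\le\kappa/(ND)$.
- At the final time, $z$ is the indicator of an output set.

There are $O(n^5)$ applications, so (4) and all instances of (5) hold with probability at least $1-\gamma$. Assume that they do.

Take a random walk $e_1,\dots,e_r$ along a slow route. Let $t_j$ be the number of the message at which $e_j$ becomes known, or $\infty$ if it never does. We cannot have $t_1\le\dots\le t_r<\infty$. Indeed, an edge becomes known only when its owner speaks, so each descent would force a later round, and $q+1$ rounds would be needed.

Hence either $e_r$ is never known, or at some time some $e_j$ is unknown while $e_{j+1}$ is known. We bound the first case, for walks ending in $C$, by the second kind of weights. We bound the other case by the first kind, summing over $j$ and the time. With $d_{\min}$ the smallest degree,
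$$Q_\rho(x,C)\le\frac{10|C|}N+\frac{10\log n}{d_{\min}}+kM\Big(\frac{10\kappa}{ND}+\frac{10\log n}{d_{\min}}\Big).$$
By (4), the terms after the first sum to at most $\gamma$ when $c$ is small enough. $\square$

**Proof of Theorem 1.** Suppose that a sampler uses at most $cND/k^5$ bits. Each construction below has a parameter $T$ with $N=20T$. It has two source sets $U,U'$ of size $N$, possibly equal, and a target set $\mathcal T$ of size at most $2N$. The output sets are $C_x=\{u\in U:s_u=x\}$. Put $C_x^+=\{u\in C_x:\pi_u(x)>0\}$. We will verify three properties, for a constant $a>0$ that does not depend on $\gamma$.

(i) For $u\in U$ and $v\in U'$, the supports of $\pi_u$ and $\pi_v$ meet only in $\mathcal T$. Some bijection $U\to U'$ preserves the restrictions of these distributions to $\mathcal T$.

(ii) With $\bar\pi_u=\min\{\pi_u,1/T\}$, every $u\in U$ has $\mathbb E\sum_{x\in\mathcal T}\bar\pi_u(x)\ge a$.

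(iii) On the event of Lemma 2, $|C_x^+|\le T(10|C_x|/N+2\gamma)$ for every $x\in\mathcal T$.

These properties lead to a contradiction. Choose $u\in U$ and $v\in U'$ independently and uniformly. We have $\min\{\pi_u,\pi_v\}\ge T\bar\pi_u\bar\pi_v$. By (i), (ii) and Cauchy–Schwarz,
$$\mathbb E\,\mathrm{sim}(u,v)\ge T\,\mathbb E\sum_{x\in\mathcal T}\Big(\frac1N\sum_{w\in U}\bar\pi_w(x)\Big)^2\ge\frac{a^2}{40}.$$

Let $I$ count the nodes $w\in U$ with $\pi_w(s_w)=0$, so that $\mathbb EI\le\varepsilon N$. We have $|C_x|\le|C_x^+|+I$, so (iii) gives $|C_x|\le2I+\gamma N$ for $x\in\mathcal T$. If $x\notin\mathcal T$ and $\pi_v(x)>0$, then (i) gives $|C_x|\le I$. Allowing for the failure of Lemma 2 and for the event $\pi_v(s_v)=0$, we obtain
$$\frac{a^2}{80}-2\varepsilon\le\Pr[s_u=s_v]\le3\varepsilon+2\gamma.$$
This is false for $\varepsilon,\gamma\le a^2/800$. It remains to give the constructions.

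*Part (b).* Put $d=\lceil c^{-1}k^3\log n\rceil$ and $T=dD^q$. Take node sets $V_0,\dots,V_{q+1}$ and a random layer $E_i$ between $V_{i-1}$ and $V_i$. The layer $E_1$ has degree $d$, and the others have degree $D$. The players speak in the order $E_{q+1},\dots,E_1$, so the route $\rho=(E_1,\dots,E_{q+1})$ is slow.

Let $V_0'$ be one block of $V_0$, and let $W_0,\dots,W_{k-q-1}$ be copies of $V_0'\times[d]$. The graph is the strip
$$V_{q+1}\to\dots\to V_1\to W_0\to\dots\to W_{k-q-1}.$$
Its first $q$ steps use $E_{q+1},\dots,E_2$. A node $v\in V_1$ points to all nodes $(y,i)\in W_0$, where $y$ is its unique $E_1$-neighbor in $V_0'$. A node $(y,i)\in W_j$ points to all nodes $(y,i')\in W_{j+1}$. Nodes in the last set get loops. Let $U=U'=V_{q+1}$ and $\mathcal T=W_{k-q-1}$.

Property (i) is immediate. If $\pi_u((y,i))>0$, then $Q_\rho(y,u)\ge1/T$, so Lemma 2 gives (iii).

For (ii), consider a step through a random layer of degree $h$. Two distinct nodes have at most $h^2/N$ common out-neighbors in expectation. This also holds for the step into $W_0$. The step therefore maps a fixed probability vector $g$ to one of expected squared norm at most $\|g\|_2^2/h+1/N$. By independence of the layers,
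$$\mathbb E\|f_u\|_2^2\le1/T+2/N\le2/T.\tag{6}$$

Suppose now that $\|f_u\|_2^2\le\tau/T$, that $f_u$ has mass at least $\beta$ on $\mathcal T$, and that its nonzero entries there are at least $\beta/T$, where $\beta\le1\le\tau$. By Cauchy–Schwarz there are at least $\beta^2T/\tau$ such entries. By Jensen's inequality, $\|f_u\|_p^p\le(\tau/T)^{p-1}$, so each of them has $\pi_u(x)\ge\beta^2/(\tau T)$. Consequently
$$\sum_{x\in\mathcal T}\bar\pi_u(x)\ge\beta^4/\tau^2.\tag{7}$$
Here $\beta=1$, and by (6) we can take $\tau=4$ with probability at least $1/2$. This proves (ii) with $a=1/32$.

Choose $D$ maximal subject to $(k+1)N\le n$. Then $D=\Omega(n^{1/q}/(k^4\log n))$, so $D\ge d\ge q$ and $N=\Omega(n/k)$. The quantity $cND/k^5$ gives the stated bound.

*Part (a).* Use the same strip with $d=D$, and remove the directions and loops. Arrange four identical copies around a cycle, gluing alternately their target sets and their source sets. The result is a simple $2D$-regular graph on $4kN$ nodes. Let $U,U'$ be its two source sets, and let $\mathcal T$ be the union of its two target sets.

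Only straight walks of length $k$ reach $\mathcal T$ from a source. Thus (i) and (iii) hold as before, and we may use $\beta=2^{-k}$ in (7). For (ii) it remains to show $\mathbb E\|f_u\|_2^2=O_q(1/T)$.

Put $r=q+1$, so that $T=D^r$. The matrix $P$ does not increase Euclidean norms, so it suffices to consider the distribution after $r$ steps. By convexity we may fix the direction of each step around the cycle. A straight walk is covered by (6). Every other choice follows a route in $E_2,\dots,E_{q+1}$. The squared norm of its distribution is $D^{-2r}$ times the number of closed walks from $u$ that follow this route and then its reverse.

Classify these closed walks by which positions coincide. There are $O_q(1)$ patterns. By (2), a pattern with $i$ nodes and $j$ edges occurs at most $N^{i-1}(eD/N)^j$ times in expectation. If the pattern is a tree, every edge is used at least twice, so $i-1=j\le r$. Otherwise $i\le j\le2r$. The expected total is therefore $O_q(D^r+D^{2r}/N)=O_q(D^r)$, as required.

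Taking $D$ maximal subject to $4kN\le n$ gives $N=\Theta(n)$ and $D=\Theta(n^{1/(q+1)})$.

*Part (c).* Put $T=(2D)^k$. Join four sets of $N$ nodes in a cycle by independent $D$-layers, colored alternately red and blue. The red layers come first in the stream. Let $U=U'$ be one of the four sets. Let $\mathcal T$ consist of the two sets that can be reached from it in exactly $k$ steps. Then (i) holds.

The colors along a random walk are independent and uniform, and a blue step followed by a red step is a descent. Each of $\lfloor k/2\rfloor$ disjoint pairs of steps is thus a descent independently with probability $1/4$. For $k\ge k_0$, the route is slow with probability at least $1-\gamma$. Hence
$$|C_x^+|/T\le P^k(x,C_x)\le10|C_x|/N+2\gamma,$$
which is (iii).

For (ii), expose the graph by breadth-first search from $u$. Let $n_i$ be the number of nodes at distance $i$. The graph is bipartite, so level $i$ exposes between $2Dn_i-(2D)^i$ and $(2D)^{i+1}$ new edges. Each node has at most one neighbor per block. During this level a block therefore contains at most $2(2D)^i$ discovered nodes, and each new edge hits a discovered node with probability at most $(2D)^{i+1}/N$. It follows that
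$$\frac{\mathbb En_{i+1}}{(2D)^{i+1}}\ge\frac{\mathbb En_i}{(2D)^i}-\frac1{2D}-\frac{(2D)^{i+1}}N.$$
For $D\ge2k$, summing gives $\mathbb En_k\ge T/2$. Every node at distance $k$ has probability at least $1/T$, so (ii) holds with $a=1/2$. Taking $D$ maximal subject to $4N\le n$ gives $D=\Theta(n^{1/k})$ and $N=\Theta(n)$. The hypothesis on $n^{1/k}$ ensures the degree conditions.

Finally, on a $\Delta$-regular graph $\|Ag\|_p\ge\Delta^{1/p}\|g\|_p$ for every $g\ge0$. So corresponding rows of $M_k$ and $A^k$ differ by a relative $O(\Delta^{-1/2})$ in $\ell_p$. In (a) and (c) the degree tends to infinity, and the two sampling distributions differ by $o(1)$. This gives the claim for $M_k$. $\square$

### 4.2 Directed graphs

We use sequential Monte Carlo correction [10, 11]. The previous approximation is multiplied by $P$ exactly, and only the change to it is multiplied by a sample.

**Theorem 2.** *On directed graphs there is a $q$-pass $\varepsilon$-sampler with memory $\tilde O(k^2n^{1+1/q})$.*

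**Proof.** Let $X_t^{(0)}=0$ for $0\le t\le k$. For $j=1,\dots,q$ define $X_0^{(j)}=I$ and
$$X_{t+1}^{(j)}=PX_t^{(j-1)}+\hat P_{j,t}\big(X_t^{(j)}-X_t^{(j-1)}\big),$$
where the $\hat P_{j,t}$ are independent $b$-samples. We store only the products of these matrices with $\Sigma$. Pass $j$ computes all $PX_t^{(j-1)}\Sigma$ and draws all $\hat P_{j,t}$. The recurrence is then evaluated in memory. This takes $\tilde O(nkb)$ bits.

Let $R_t^{(j)}=X_t^{(j)}-P^t$ and $\delta_j=\max_t\|R_t^{(j)}\|_{\rm row}$. Then $\delta_0\le1$, and unrolling the recurrence gives
$$R_t^{(j)}=\sum_{i<t}P^{t-1-i}(\hat P_{j,i}-P)\big(R_i^{(j)}-R_i^{(j-1)}\big).$$
Each summand has mean zero given all earlier samples. In every row the expected squared norms therefore add, and (1) yields
$$\delta_j\le\sqrt{k/b}\,(\delta_j+\delta_{j-1}).$$
For $b\ge4k$ this implies $\delta_q\le(4k/b)^{q/2}$. Take $b=\lceil4k(n/\alpha^2)^{1/q}\rceil$ and apply Lemma 1 to $Y=\sum_tc_tX_t^{(q)}$. $\square$

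### 4.3 Undirected graphs

On undirected graphs we can remove the polynomial dependence on $k$. We replace the $k$ hops by polylogarithmically many linear systems and solve them in parallel, with a sparsifier as preconditioner. Let $\Lambda$ be the diagonal degree matrix and $B=\Lambda^{-1/2}A\Lambda^{-1/2}$.

We use the following result [12]. In one pass and $\tilde O(n/\sigma^2)$ memory one can compute, with high probability, a weighted graph whose Laplacian quadratic form is within a factor $1\pm\sigma$ of that of the input. We condition on its success, which costs less than $\varepsilon/2$ in error probability.

**Lemma 3.** *Let $\psi$ be a real polynomial of degree at most $k$ whose coefficients have absolute sum at most 1. Let $\theta\in(0,1)$ satisfy $\theta^q\ge2n^{-2}$. With memory $\tilde O(n/\theta^2)$, we can compute $W^{(j)}\Sigma$ after each pass $j\le q$, where*
$$\|W^{(j)}-\psi(B)\|_2\le\theta^j.$$
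*The real matrices $W^{(j)}$ do not depend on $\Sigma$, and $\Sigma$ is not needed during the first pass.*

**Proof.** We discretize Cauchy's integral formula, as in [13]. Use the rhombus with corners $\pm(1+1/k)$ and $\pm i/2$. Its upper right side consists of the points $z=(1-t)(1+1/k)+ti/2$ for $0\le t\le1$. Put $r(z)=1/k+t$, and extend $r$ to the other sides by symmetry. On the right half of the rhombus,
$$|z|\le1+1/k-t/2,\qquad |z-1+\mu|\ge(r(z)+\mu)/10\quad\text{for all }\mu\ge0.\tag{8}$$
For the second inequality, use the real part if $t\le(1/k+\mu)/4$ and the imaginary part otherwise.

Let $x\in[-1,1]$. By (8) and symmetry, every $\zeta$ within distance $r(z)/20$ of a contour point $z$ has $|\zeta|\le1+2/k$ and $|\zeta-x|\ge r(z)/20$. So $\psi(\zeta)/(\zeta-x)$ is analytic and $O(1/r(z))$ on this disc.

Cut the contour into $O(\log k)$ segments, each within distance $r(z)/40$ of its midpoint $z$. Gauss quadrature with $m$ nodes has positive weights and is exact up to degree $2m-1$. Comparison with the Taylor polynomial shows that its error on each segment is $O(4^{-m})$. Taking $m=O(\log n)$ gives $O(\log^2n)$ points $z_l$ and weights $\omega_l$ with
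$$\Big\|\psi(B)-\sum_l\omega_l(z_lI-B)^{-1}\Big\|_2\le n^{-2},\qquad\sum_l\frac{|\omega_l|}{r(z_l)}=O(\log k).\tag{9}$$

In the first pass, compute the degrees and sparsify the bipartite double cover with accuracy $\sigma$. The Laplacian form of the cover at the vector $(y,\pm y)$ equals $2y^T(\Lambda\mp A)y$. Restricting the sparsifier's form to these vectors and normalizing gives sparse $1\pm\sigma$ spectral approximations of both $I-B$ and $I+B$.

Consider a point $z=z_l$ on the right half, and write $r=r(z)$. Let $L=I-B$, let $\tilde L$ be its approximation, and put
$$R=((z-1)I+\tilde L)^{-1},\qquad H=rI+\tilde L.$$
By (8), $\|H^{1/2}RH^{1/2}\|_2\le10$. For $\sigma\le1/2$ we also have $\|H^{-1/2}(\tilde L-L)H^{-1/2}\|_2\le2\sigma$. Hence, in the expansion
$$(zI-B)^{-1}=\sum_{h\ge0}R\big((\tilde L-L)R\big)^h,$$
term $h$ has norm at most $(10/r)(20\sigma)^h$. The left half is treated in the same way, with $-z$ and $I+B$.

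Applying the first $j$ terms to $\Sigma$ takes $j-1$ multiplications by $L$, one in each later pass. Multiplication by $R$ needs no pass. It is a linear system in the stored sparsifier, which gradient descent on the normal equations solves within the same memory.

Substitute the truncated expansions in (9), and let $W^{(j)}$ be the real part of the result. Its error is at most $n^{-2}+O(\log k)(20\sigma)^j$. This is at most $\theta^j$ for $\sigma=\theta/(C\log k)$ with a large constant $C$. $\square$

On regular graphs, combining Lemma 3 with sampled corrections gains a further factor $\theta$ without a further pass. This is what makes the exponent match Theorem 1(a).

**Theorem 3.** *There is a $q$-pass $\varepsilon$-sampler with memory*

*(a) $\tilde O(n^{1+1/(q+1)})$ on regular undirected graphs;*

*(b) $\tilde O(n^{1+2/q})$ on all undirected graphs.*

**Proof.** For (b), write $F=\Lambda^{-1/2}\phi(B)\Lambda^{1/2}$. Apply Lemma 3 to $\Lambda^{1/2}\Sigma$, and take $Y=\Lambda^{-1/2}W^{(q)}\Lambda^{1/2}$. Every row has error at most $\sqrt n\,\theta^q$. Choose $\theta^q=\alpha/n$ and apply Lemma 1.

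For (a), choose $\theta^{q+1}=\alpha/\sqrt n$ and $b=\lceil9/\theta^2\rceil$. We keep the first $nb$ edges of the stream. If the degree $\Delta$ is less than $b$, we then have the entire graph and can compute $F\Sigma$ directly. Assume $\Delta\ge b$, and note that $P=B$.

Define the Horner polynomials
$$\phi_0(x)=\sum_{i\ge q}c_ix^{i-q},\qquad\phi_{j+1}(x)=c_{q-j-1}+x\phi_j(x),$$
so that $\phi_q=\phi$. Run Lemma 3 for all of them in parallel. After pass $j+1$ it provides $W_j\Sigma$ with $\|W_j-\phi_j(P)\|_2\le\theta^{j+1}$. With independent $b$-samples $\hat P_j$, put
$$Y_0=c_qI,\qquad Y_{j+1}=c_{q-j-1}I+PY_j+\hat P_j(W_j-Y_j).$$
Pass $j+1$ computes $PY_j\Sigma$ and draws $\hat P_j$. Thus $Y_q\Sigma$ is available after $q$ passes.

We claim that $\|Y_j-\phi_j(P)\|_{\rm row}\le\theta^{j+1}$. For $j=0$ this holds because every row of a positive power of $P$ has norm at most $\Delta^{-1/2}$. For the induction step, write
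$$Y_{j+1}-\phi_{j+1}(P)=P\big(W_j-\phi_j(P)\big)+(\hat P_j-P)(W_j-Y_j).$$
Every row of the first term has norm at most $\Delta^{-1/2}\theta^{j+1}$, by the operator norm bound on $W_j-\phi_j(P)$. By (1) and the induction hypothesis, the second term has row norm at most $2b^{-1/2}\theta^{j+1}$. The sum is at most $\theta^{j+2}$, which proves the claim.

Lemma 1 now applies to $Y=Y_q$. The memory is $\tilde O(n/\theta^2)=\tilde O(n^{1+1/(q+1)})$. $\square$

**Corollary 1.** *With $n\,\mathrm{polylog}\,n$ memory, $O(\min\{k,\log n/\log\log n\})$ passes suffice on undirected graphs. Conversely, for every $C$ there is $c>0$ such that $L_1$ sampling from $M_k$ with error $\varepsilon_0$ and memory $n\log^Cn$ needs more than $k/10$ passes whenever $k_0\le k\le c\log n/\log\log n$.*

**Proof.** For the upper bound use $k$ passes, or Theorem 3(b) with $q=\lceil\log n/\log\log n\rceil$. The lower bound follows from Theorem 1(c), since $n^{1/k}\ge\log^{1/c}n$. $\square$

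### 4.4 Discussion

The two sides meet for a simple reason. With about $b$ stored edges per node, each pass divides the squared error of a row by $b$, and sampling requires squared error about $1/n$. In the hard instances, each pass reveals one more level of a tree with branching about $b$, and coordination requires about $n$ leaves. Both calculations give $b^q\approx n$.

A regular graph that is too large to store has degree at least $b$. A single hop then already reduces the squared norm of a row to $1/b$, and the equation becomes $b^{q+1}\approx n$. For general undirected graphs and fixed $k$, Theorems 1(a) and 2 determine the trade-off up to one pass.

## 5 Extensions

**Longer embeddings.** The matrix $Y$ does not depend on $\Sigma$. An embedding with $\ell$ coordinates can therefore share the sampled edges and the sparsifier. The additional memory is $\tilde O(n\ell)$ in Theorem 3 and $\tilde O(nk\ell)$ in Theorem 2.

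**Decay and edge weights.** Decay with distance is covered by the choice of the coefficients $c_i$. Theorem 2 also allows nonnegative edge weights, using weighted reservoir sampling.

**Weaker coordination.** The factor $1/2$ in the definition of a sampler enters Theorem 1 only in the final comparison of collision probabilities. Any positive constant gives the same bounds after adjusting $\varepsilon$, $\gamma$ and $k_0$.

## 6 Previous work

### 6.1 Coordinated sampling and random walks in streams

COLOGNE [1] and its successor LoNe Sampler [2] use $k$ passes. The lower bound in [1] concerns edge queries for uniform sampling. We know of no earlier trade-off between passes and memory for coordinated neighborhood sampling. On undirected graphs, Chebyshev approximation of $x^k$ [21] would reduce the number of passes to $O(\sqrt{k\log n})$, which still grows polynomially with $k$.

Simulating uncoordinated walks is well studied. Das Sarma, Gollapudi and Panigrahy [16] use about $\sqrt k$ passes with nearly linear memory. Jin [17] gives tight one-pass bounds, and Chen et al. [18] obtain $\tilde O(n\sqrt k)$ memory with two passes on directed graphs. These algorithms do not guarantee agreement between walks with similar endpoint distributions.

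### 6.2 Multi-pass lower bounds

The closest lower bounds concern distances from prescribed nodes. Feigenbaum et al. [19] show that computing $d$ levels of a breadth-first search in about $d/2$ passes needs roughly $n^{1+1/d}$ memory. Guruswami and Onak [20] obtain roughly $n^{1+1/(2q+2)}$ for $q$-pass distance and reachability problems. Neither applies directly here, because a sampler may choose the root of its search and may ignore a few of the leaves. Lemma 2 bounds the recovered fraction for all roots at once.

The refinement in its proof follows the density-restoring partitions of Göös, Pitassi and Watson [7], in the one-sided form of the spread approximations of Kupavskii and Zakharov [8]. Mao, Yang and Zhang [9] previously applied such partitions to pointer chasing.

### 6.3 Error reduction

The recurrence in Theorem 2 adapts Halton's sequential Monte Carlo method [10] and variance-reduced value iteration [11]. Preconditioned error reduction has been used for random walks in small space [15] and for linear systems in streams [22]. Evaluating matrix functions through a few linear systems is also standard [13, 14]. Our contribution on the algorithmic side is to apply these methods to coordinated sampling and to combine them in Theorem 3(a) so that the exponent is optimal.

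## 7 Conclusions and future work

The number of passes needed for coordination is governed by the logarithm of the graph size once the neighborhoods are deep enough. We determined the exact memory exponent for regular undirected graphs and for directed graphs. Two questions remain open.

1. Which exponent between $1+1/(q+1)$ and $1+1/q$ is correct for general undirected graphs and fixed $k$?
2. Can unnormalized walk counts on irregular undirected graphs be sampled in polylogarithmically many passes and nearly linear memory? Our lower bounds apply to them, but our algorithms use that $P$ is stochastic.
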